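# A SHORT PROOF OF SECOND ORDER SUFFICIENCY FOR ELLIPTIC BANG-BANG CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Casas's sufficient second order condition for the distributed control of a monotone semilinear elliptic equation in dimension at most three, with box constraints and no Tikhonov term. The condition requires the second derivative of the cost at a stationary control to dominate $\delta$ times the squared $L^2$ norm of the linearized state on an extended critical cone. We derive quadratic growth from one expansion of the cost in the state variable and one energy estimate. Under the original hypotheses, the proof gives every growth constant below $\delta/2$, which is the optimal range. It applies to all feasible controls whose states are uniformly close to the reference state. The same argument covers costs containing the $L^1$ norm of the control, and the elliptic version of the smaller cone of Casas and Mateos.

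**Key words.** optimal control, semilinear elliptic equation, sufficient second order conditions, quadratic growth, bang-bang controls, sparse controls

**AMS subject classifications.** 49K20, 49K30, 35J61

## 1. Introduction

This paper gives a simpler proof of the main theorem of Casas [3, Theorem 2.4]. That theorem concerns box-constrained semilinear elliptic control problems whose cost depends on the control only through the state. It asserts that a stationary control is a local minimizer, with quadratic growth in the linearized state, if the second derivative of the cost is coercive in the linearized state on an extended critical cone. An example of Dunn [7] shows why the ordinary critical cone has to be enlarged. Quantitative criteria for the coercivity hypothesis were recently given by Fuica and Jork [8].

The proof in [3] expands the cost in the control variable. The second derivative then appears at an intermediate control, and three lemmas estimate how the state, the adjoint state, the linearized state, and the second derivative vary with the control. One of these estimates is derived from the $W^{1,p}$ theory of Jerison and Kenig [9]. The control increment is then split in two, and the cross terms are absorbed by Young's inequality. Casas and Mateos [6] obtained strong local optimality from a smaller cone for parabolic problems, and the elliptic version is recorded in [4, section 3]. Their proof also compares second derivatives at different controls, and it distinguishes three cases. The same scheme is used in the recent paper [5].

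Here we expand in the state variable, so that only the adjoint and linearized equations at the reference control occur. Suppose that growth fails along a sequence of controls, and let $t$ be the $L^2$ norm of the state increment. The expansion forces the first variation to be $O(t^2)$. Hence the part of the control increment that must be removed to reach the cone has $L^1$ norm $O(t^2)$. The nonlinear remainder in the state equation has the same size. By the energy estimate, the two together change the state by only $O(t^{3/2})$, so the coercivity hypothesis passes to the state increment itself. This gives a contradiction. No comparison of second derivatives, $W^{1,p}$ theory, absorption of cross terms, or case distinction is needed.

The ingredients have precedents, and our contribution is their combination into a short proof. The truncation of the control increment and the comparison of the state increment with its linearization come from [3]. Expanding the cost by means of a fixed adjoint state is classical; Bayen, Bonnans, and Silva [1] use it for strong minima of elliptic problems. Bounding the first variation along a violating sequence, and then correcting the direction by an estimate of Hoffman type, is a familiar device in optimization; see [2, Chapter 3]. Interpolation between $L^1$ and $L^\infty$ bounds is used for the present purpose in [5, 6].

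Section 2 contains the proof of the main theorem. Section 3 treats the sparse problem of [3] and the smaller cone. In section 4 we show that the range of growth constants is optimal.

## 2. The bang-bang control problem

We study the problem

$$
(\mathrm P_1)\qquad \min_{u\in\mathcal U_{ad}} J(u)=\int_\Omega L(x,y_u(x))\,dx,
$$

where $\mathcal U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\text{ a.e.}\}$, $-\infty<\alpha<\beta<+\infty$, and $y_u$ solves

$$
Ay+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}
$$

The hypotheses are those of [3]. The functions $f,L:\Omega\times\mathbb R\to\mathbb R$ are Carathéodory and of class $C^2$ in $y$, and subscripts denote derivatives. We fix $\bar p>n/2$, with $\bar p\ge1$ understood if $n=1$.

**(A1)** We have $f(\cdot,0)\in L^{\bar p}(\Omega)$ and $f_y\ge0$. For each $M>0$, on the set $\{|y|\le M\}$ the functions $f_y$ and $f_{yy}$ are bounded and $f_{yy}$ is uniformly continuous in $y$, all uniformly for a.e. $x$.

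**(A2)** We have $L(\cdot,0)\in L^1(\Omega)$. For each $M>0$, on the set $\{|y|\le M\}$ we have $|L_y(x,y)|\le\psi_M(x)$ for some $\psi_M\in L^{\bar p}(\Omega)$, and $L_{yy}$ is bounded and uniformly continuous in $y$, uniformly for a.e. $x$.

**(A3)** The set $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded domain with Lipschitz boundary $\Gamma$. The operator is $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$, where $a_{ij}\in C(\bar\Omega)$ and $\sum_{i,j}a_{ij}\xi_i\xi_j\ge\lambda_A|\xi|^2$ for some $\lambda_A>0$.

These hypotheses are in force throughout the paper. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

We first recall the standard facts that enter the statement of the theorem; see [3, section 2]. For $u\in L^2(\Omega)$, equation (2.1) has a unique solution $y_u\in H_0^1(\Omega)\cap C(\bar\Omega)$. Fix $\bar u\in\mathcal U_{ad}$, and put $\bar y=y_{\bar u}$ and $c=f_y(\cdot,\bar y)$. The linearized state $z_v\in H^1_0(\Omega)$, for $v\in L^2(\Omega)$, and the adjoint state $\bar\varphi\in H_0^1(\Omega)\cap C(\bar\Omega)$ are defined by

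$$
Az_v+cz_v=v,\qquad A^*\bar\varphi+c\bar\varphi=L_y(\cdot,\bar y). \tag{2.2}
$$

With $F=L_{yy}(\cdot,\bar y)-\bar\varphi f_{yy}(\cdot,\bar y)\in L^\infty(\Omega)$, the derivatives of the cost are

$$
J'(\bar u)v=\int_\Omega\bar\varphi v\,dx,\qquad J''(\bar u)v^2=\int_\Omega Fz_v^2\,dx. \tag{2.3}
$$

We also recall Stampacchia's bound [10]; see also [4, Lemma 2.2]. If $0\le b\in L^\infty(\Omega)$, $g\in L^2(\Omega)$, and $z\in H_0^1(\Omega)$ solves $Az+bz=g$, then

$$
\|z\|_\infty\le K\|g\|_2, \tag{2.4}
$$

where $K$ does not depend on $b$ or $g$.

The control $\bar u$ is *stationary* if $J'(\bar u)(u-\bar u)\ge0$ for all $u\in\mathcal U_{ad}$. Testing with controls equal to $u$ on a measurable set and to $\bar u$ elsewhere gives

$$
\bar\varphi\,(u-\bar u)\ge0\quad\text{a.e. in }\Omega,\qquad\forall u\in\mathcal U_{ad}. \tag{2.5}
$$

Every increment $v=u-\bar u$ with $u\in\mathcal U_{ad}$ satisfies the sign condition

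$$
v\ge0\ \text{ a.e. on }\{\bar u=\alpha\},\qquad v\le0\ \text{ a.e. on }\{\bar u=\beta\}. \tag{2.6}
$$

For $\tau>0$, the extended critical cone is

$$
C^\tau_{\bar u}=\{v\in L^2(\Omega): v\text{ satisfies (2.6) and }v=0\text{ a.e. on }\{|\bar\varphi|>\tau\}\}.
$$

**Theorem 2.1.** *Assume* (A1)–(A3). *Let $\bar u\in\mathcal U_{ad}$ be stationary, and suppose that for some $\delta>0$ and $\tau>0$*

$$
J''(\bar u)v^2\ge\delta\|z_v\|_2^2\qquad\forall v\in C^\tau_{\bar u}. \tag{2.7}
$$

*Then for each $\kappa\in(0,\delta/2)$ there is $\varepsilon>0$ such that*

$$
J(\bar u)+\kappa\max\big\{\|z_{u-\bar u}\|_2^2,\ \|y_u-\bar y\|_2^2\big\}\le J(u) \tag{2.8}
$$

*for all $u\in\mathcal U_{ad}$ with $\|y_u-\bar y\|_\infty\le\varepsilon$.*

We prepare the proof with the energy estimate and the expansion.

**Lemma 2.2.** *There is a constant $C$ such that $\|z_g\|_2\le C\|g\|_\infty^{1/4}\|g\|_1^{3/4}$ for all $g\in L^\infty(\Omega)$.*

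*Proof.* Test the equation for $z_g$ with $z_g$. Since $c\ge0$ and $H_0^1(\Omega)\subset L^4(\Omega)$,

$$
\lambda_A\|\nabla z_g\|_2^2\le\|g\|_{4/3}\|z_g\|_4\le C'\|g\|_{4/3}\|\nabla z_g\|_2 .
$$

Now use Poincaré's inequality and $\|g\|_{4/3}\le\|g\|_\infty^{1/4}\|g\|_1^{3/4}$. ∎

Given controls $u_k\in\mathcal U_{ad}\setminus\{\bar u\}$, we write

$$
h_k=u_k-\bar u,\qquad \eta_k=y_{u_k}-\bar y,\qquad t_k=\|\eta_k\|_2 .
$$

Note that $t_k>0$, because the state determines the control through (2.1).

**Lemma 2.3.** *Suppose that $\|\eta_k\|_\infty\to0$. Then*

$$
J(u_k)-J(\bar u)=\int_\Omega\bar\varphi h_k\,dx+\frac12\int_\Omega F\eta_k^2\,dx+o(t_k^2). \tag{2.9}
$$

*Moreover, for every sequence $(v_k)$ bounded in $L^\infty(\Omega)$,*

$$
\|h_k-v_k\|_1=O(t_k^2)\quad\Longrightarrow\quad\|z_{v_k}-\eta_k\|_2=o(t_k). \tag{2.10}
$$

*Proof.* By Taylor's formula and the uniform continuity of $f_{yy}$ and $L_{yy}$,

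$$
\begin{aligned}
r_k:=f(\cdot,y_{u_k})-f(\cdot,\bar y)-c\eta_k&=\tfrac12\big(f_{yy}(\cdot,\bar y)+o(1)\big)\eta_k^2,\\
L(\cdot,y_{u_k})-L(\cdot,\bar y)-L_y(\cdot,\bar y)\eta_k&=\tfrac12\big(L_{yy}(\cdot,\bar y)+o(1)\big)\eta_k^2,
\end{aligned}
$$

where both terms $o(1)$ tend to zero in $L^\infty(\Omega)$. Subtracting the state equations gives $A\eta_k+c\eta_k=h_k-r_k$. The adjoint equation therefore yields

$$
\int_\Omega L_y(\cdot,\bar y)\eta_k\,dx=\int_\Omega\bar\varphi\,(h_k-r_k)\,dx .
$$

Integrating the expansion of $L$, and inserting this identity and the expansion of $r_k$, we obtain (2.9).

The equation for $\eta_k$ also shows that

$$
z_{v_k}-\eta_k=z_{g_k},\qquad\text{where } g_k=v_k-h_k+r_k. \tag{2.11}
$$

Under the hypotheses of (2.10), the sequence $(g_k)$ is bounded in $L^\infty(\Omega)$ and $\|g_k\|_1=O(t_k^2)$. Lemma 2.2 gives $\|z_{g_k}\|_2=O(t_k^{3/2})$, which is $o(t_k)$ because $t_k\to0$. ∎

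*Proof of Theorem 2.1.* Suppose that the assertion fails for some $\kappa\in(0,\delta/2)$. Then (2.8) is violated by controls $u_k\in\mathcal U_{ad}\setminus\{\bar u\}$ with $\|\eta_k\|_\infty\to0$. Taking $v_k=h_k$ in (2.10), we find $\|z_{h_k}\|_2=t_k+o(t_k)$. Thus (2.9) and the failure of (2.8) give

$$
\int_\Omega\bar\varphi h_k\,dx+\frac12\int_\Omega F\eta_k^2\,dx\le\kappa t_k^2+o(t_k^2). \tag{2.12}
$$

Now let $v_k=h_k\chi_{\{|\bar\varphi|\le\tau\}}$, which belongs to $C^\tau_{\bar u}$. By (2.5), (2.12), and the boundedness of $F$,

$$
\tau\|h_k-v_k\|_1\le\int_\Omega|\bar\varphi||h_k|\,dx=\int_\Omega\bar\varphi h_k\,dx=O(t_k^2).
$$

Hence $\|z_{v_k}-\eta_k\|_2=o(t_k)$ by (2.10). Using the boundedness of $F$ again, and then (2.7), we get

$$
\int_\Omega F\eta_k^2\,dx=\int_\Omega Fz_{v_k}^2\,dx+o(t_k^2)\ge\delta\|z_{v_k}\|_2^2+o(t_k^2)=\delta t_k^2+o(t_k^2). \tag{2.13}
$$

Insert this in (2.12), drop the nonnegative first term, and divide by $t_k^2$. In the limit we obtain $\delta/2\le\kappa$, a contradiction. ∎

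**Corollary 2.4.** *Under the hypotheses of Theorem 2.1, for each $\kappa\in(0,\delta/2)$ there is $\rho>0$ such that* (2.8) *holds for all $u\in\mathcal U_{ad}$ with $\|u-\bar u\|_2\le\rho$.*

*Proof.* The function $\eta=y_u-\bar y$ solves $A\eta+b\eta=u-\bar u$ with the bounded coefficient $b=\int_0^1f_y(\cdot,\bar y+\theta\eta)\,d\theta\ge0$. By (2.4),

$$
\|y_u-\bar y\|_\infty\le K\|u-\bar u\|_2, \tag{2.14}
$$

so we can take $\rho=\varepsilon/K$. ∎

The choice $\kappa=\delta/8$ gives Theorem 2.4 of [3], and $\kappa=\delta/9$ gives Corollary 2.8 of [3].

## 3. The bang-bang-bang control problem

We turn to the problem

$$
(\mathrm P_2)\qquad\min_{u\in\mathcal U_{ad}}I(u)=J(u)+\mu j(u),\qquad j(u)=\|u\|_1 .
$$

The setting of [3] is $\mu>0$ and $\alpha<0<\beta$, but we need only $\mu\ge0$. The control $\bar u\in\mathcal U_{ad}$ is *stationary for* $(\mathrm P_2)$ if there is $\bar\lambda\in\partial j(\bar u)$ such that

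$$
\int_\Omega(\bar\varphi+\mu\bar\lambda)(u-\bar u)\,dx\ge0\qquad\forall u\in\mathcal U_{ad}.
$$

Here $\bar\lambda\in\partial j(\bar u)$ means that $|\bar\lambda|\le1$ a.e. and that $\bar\lambda=\operatorname{sign}\bar u$ a.e. on $\{\bar u\ne0\}$. The first variation of $I$ is

$$
\ell(v):=J'(\bar u)v+\mu j'(\bar u;v)=\int_\Omega\omega_v\,dx,\qquad
\omega_v=\begin{cases}(\bar\varphi+\mu\operatorname{sign}\bar u)\,v&\text{where }\bar u\ne0,\\ \bar\varphi v+\mu|v|&\text{where }\bar u=0.\end{cases}
$$

Let $\bar u$ be stationary, $u\in\mathcal U_{ad}$, and $h=u-\bar u$. Then

$$
0\le(\bar\varphi+\mu\bar\lambda)h\le\omega_h\le\bar\varphi h+\mu(|u|-|\bar u|)\quad\text{a.e. in }\Omega. \tag{3.1}
$$

The first inequality is obtained like (2.5), the second follows from the description of $\bar\lambda$, and the third follows from the convexity of the absolute value.

The cone used for $(\mathrm P_2)$ in [3] is

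$$
E^\tau_{\bar u}=\{v\in L^2(\Omega):v\text{ satisfies (2.6) and }\ell(v)\le\tau\|z_v\|_2\}.
$$

**Theorem 3.1.** *Assume* (A1)–(A3) *and $\mu\ge0$. Let $\bar u$ be stationary for $(\mathrm P_2)$, and suppose that for some $\delta>0$ and $\tau>0$ we have $J''(\bar u)v^2\ge\delta\|z_v\|_2^2$ for all $v\in E^\tau_{\bar u}$. Then for each $\kappa\in(0,\delta/2)$ there is $\varepsilon>0$ such that*

$$
I(\bar u)+\kappa\max\big\{\|z_{u-\bar u}\|_2^2,\ \|y_u-\bar y\|_2^2\big\}\le I(u) \tag{3.2}
$$

*for all $u\in\mathcal U_{ad}$ with $\|y_u-\bar y\|_\infty\le\varepsilon$.*

*Proof.* Otherwise (3.2) is violated by controls $u_k\in\mathcal U_{ad}\setminus\{\bar u\}$ with $\|\eta_k\|_\infty\to0$. As before, $\|z_{h_k}\|_2=t_k+o(t_k)$. From (2.9) and (3.1) we get

$$
\ell(h_k)+\frac12\int_\Omega F\eta_k^2\,dx\le\kappa t_k^2+o(t_k^2),\qquad\text{and hence}\qquad 0\le\ell(h_k)=O(t_k^2). \tag{3.3}
$$

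Thus $h_k\in E^\tau_{\bar u}$ for large $k$. Then (2.13) holds with $v_k=h_k$, and (3.3) yields the contradiction $\delta/2\le\kappa$. ∎

In view of (2.14), the choices $\kappa=\delta/4$ and $\kappa=\delta/5$ give Theorem 3.6 and Corollary 3.7 of [3].

Following the idea of [6], we now impose a pointwise and an integral restriction at the same time:

$$
S^\tau_{\bar u}=\{v\in L^2(\Omega):v\text{ satisfies (2.6)},\ \ |\omega_v|\le\tau|v|\text{ a.e.},\ \ \ell(v)\le\tau\|z_v\|_1\}.
$$

**Theorem 3.2.** *Theorem 3.1 remains true with $S^\tau_{\bar u}$ in place of $E^\tau_{\bar u}$.*

*Proof.* A violating sequence again satisfies (3.3). Let $v_k=h_k$ where $\omega_{h_k}\le\tau|h_k|$, and $v_k=0$ elsewhere. Since $\omega_{h_k}\ge0$, the function $v_k$ meets the first two requirements in the definition of $S^\tau_{\bar u}$, and

$$
\ell(v_k)+\tau\|h_k-v_k\|_1\le\ell(h_k)=O(t_k^2),\qquad \ell(v_k)\ge0 .
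$$

By (2.10), $\|z_{v_k}-\eta_k\|_2=o(t_k)$. The functions $g_k$ in (2.11) are uniformly bounded and tend to zero in $L^1(\Omega)$, hence also in $L^2(\Omega)$. Therefore (2.4) gives $\|z_{v_k}\|_\infty\le\|\eta_k\|_\infty+K\|g_k\|_2\to0$. For some constant $C$ and all large $k$, it follows that

$$
\ell(v_k)\le C\|z_{v_k}\|_2^2\le C\|z_{v_k}\|_\infty\|z_{v_k}\|_1\le\tau\|z_{v_k}\|_1 .
$$

Thus $v_k\in S^\tau_{\bar u}$ for large $k$, and (2.13) and (3.3) give $\delta/2\le\kappa$, a contradiction. ∎

*Remark* 3.3. Theorem 3.2 contains the elliptic counterpart of [6, Theorem 3.1]. The cone used there consists of the functions $v$ that satisfy (2.6) and $\ell(v)\le\tau\|z_v\|_1$, vanish where $\big||\bar\varphi|-\mu\big|>\tau$, and satisfy $\bar\varphi v\le0$ where $\bar u=0$ and $|\bar\varphi|=\mu$. For $\mu=0$ this cone is $S^\tau_{\bar u}$.

For $\mu>0$ it contains $S^{\tau'}_{\bar u}$ with $\tau'=\min\{\tau,\mu\}$. Indeed, let $v\in S^{\tau'}_{\bar u}$. Where $v\ne0$ we have $|\bar\varphi+\mu\sigma|\le\tau'$, with $\sigma=\operatorname{sign}\bar u$ if $\bar u\ne0$ and $\sigma=\operatorname{sign}v$ otherwise. This implies $\big||\bar\varphi|-\mu\big|\le\tau$. If in addition $\bar u=0$ and $|\bar\varphi|=\mu$, it forces $\sigma=-\operatorname{sign}\bar\varphi$, because $\tau'<2\mu$.

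## 4. Concluding remarks

The range $\kappa<\delta/2$ in Theorem 2.1 cannot be enlarged. Take $f=0$, $L(x,y)=\frac\delta2y^2-y^4$, $\alpha<0<\beta$, and $\bar u=0$. Then $\bar y=\bar\varphi=0$ and $F=\delta$, so $\bar u$ is stationary and (2.7) holds. However, $y_u=z_u$ and

$$
J(u)-J(\bar u)=\frac\delta2\|z_u\|_2^2-\int_\Omega z_u^4\,dx<\frac\delta2\|z_u\|_2^2\qquad\forall u\in\mathcal U_{ad}\setminus\{0\}.
$$

The exponent $4/3$ in the proof of Lemma 2.2 plays no special role. Any estimate $\|z_g\|_2\le C\|g\|_q$ with $1\le q<2$ would serve, since it gives the error $O(t_k^{2/q})=o(t_k)$ in (2.10). In particular, the proof does not need the endpoint $q=1$, which is the step identified in [3, section 4] as the obstacle in the parabolic case. We have treated only elliptic equations here; for parabolic results, see [5, 6].
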